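\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\title{\bf Universality of chain majorization for the parameter matrices of finite mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite mixtures are often compared under the hypothesis that one $2\times n$ matrix of mixing proportions and parameters chain majorizes another. For a single row, the Hardy--Littlewood--P\'olya theorem reduces this hypothesis to partial sums. We prove that with two rows it encodes arbitrary finite systems of non-strict rational polynomial inequalities on a cube, even when both matrices have oppositely ordered rows. Deciding chain majorization of rational two-row matrices is hard for the existential theory of the reals, and in particular NP-hard. It is complete for that theory when at most $5n$ T-transforms are allowed. For every real algebraic number, some rational pair is joined by a chain, but only by chains whose weights generate a field containing that number. These results also hold under the customary requirement that all intermediate matrices have oppositely ordered rows. With that requirement, the relation fails to be semialgebraic already for $n=6$.
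\end{abstract}

\section{Introduction}

A population assembled from $n$ homogeneous groups, in proportions $p_1,\dots,p_n$, has a finite mixture as its lifetime distribution. If the groups follow the modified proportional hazard rate (MPHR) model of \citet{BBH}, with baseline $\bar F$, exponent $\lambda$ and tilts $\alpha_1,\dots,\alpha_n$, the lifetime $V_n(p,\alpha)$ has survival function
\begin{equation}\label{mix}
\bar F_{V_n(p,\alpha)}(x)=\sum_{i=1}^n p_i\,\frac{\alpha_i\bar F^\lambda(x)}{1-(1-\alpha_i)\bar F^\lambda(x)} .
\end{equation}
The population is then described by the $2\times n$ matrix with rows $p$ and $\alpha$. A standard way to say that a second population is less heterogeneous is chain majorization: its matrix arises from the first by finitely many T-transforms, each of which partially averages two columns.

\citet{BHM} compared series and parallel systems through chain majorization of two-row matrices. \citet{HF} applied this order to finite mixtures from semiparametric families, and \citet{BKB} to mixtures with location-scale components. \citet{GY} studied the mixtures \eqref{mix}. Their statements for $n$ components take the T-transforms as given. When these act on different pairs of columns, the rows must also remain ordered at every intermediate stage (see their Corollaries 2, 4 and 6 and Example 3). To apply such a result to two given populations, one must first find out whether a chain exists.

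For one row this is easy. \citet{HLP} showed that a chain exists exactly when the familiar inequalities between partial sums hold, and their construction gives rational weights for rational vectors. For several rows, the weaker relation $B=AP$ with $P$ doubly stochastic can be tested by linear programming. It does not imply chain majorization; see \citet[Chapter 15]{MOA}, and \citet{MKS} for doubly stochastic matrices that are not products of T-transforms. \citet{HH} proved NP-hardness for a one-row averaging problem in which a graph restricts the admissible pairs. \citet{FJK} proved NP-completeness for a Boolean analogue, membership in the gossip monoid. For chain majorization itself, where every pair is admissible, we know of neither an explicit criterion nor a hardness result.

We show that two rows already carry the full complexity of real polynomial systems. From a system of quadratic inequalities on a cube, Theorem \ref{main} constructs two parameter matrices of MPHR mixtures. They are joined by a chain with weights in a given subfield of $\R$ if and only if the system is solvable in that field. Thus chain majorization has no polynomial-time criterion unless $\mathrm P=\mathrm{NP}$. Unconditionally, chains between rational matrices may need weights of arbitrarily high algebraic degree, and for infinitely many $n$ any description by finitely many polynomial inequalities needs degree $2^{\Omega(n^{1/3})}$. The theorem is in the tradition of the universality theorems of \citet{Mn} for point configurations and \citet{Sh} for nonnegative matrix factorizations.

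Section \ref{s2} contains definitions and two lemmas. Section \ref{s3} determines chain majorization exactly for a class of matrices built on a hexagonal tiling. Section \ref{s4} proves the main theorem and its corollaries. Section \ref{s5} examines the condition on intermediate matrices and returns to the mixtures \eqref{mix}. Section \ref{s6} states what remains open.

\section{Preliminaries}\label{s2}

Throughout, $\F$ is a subfield of $\R$, $\|\cdot\|$ is the maximum norm, and the constants implied by $O(\cdot)$ are absolute. We use the set
\[
\K_n=\left\{\begin{pmatrix}p_1&\cdots&p_n\\ \alpha_1&\cdots&\alpha_n\end{pmatrix}:
p_i,\alpha_i>0,\ (p_i-p_j)(\alpha_i-\alpha_j)\le0\ \text{ for all } i,j\right\}
\]
of \citet{GY}, and its subset $\M_n$ on which $\sum_i p_i=1$ and all $\alpha_i<1$. Every member of $\M_n$ defines a mixture \eqref{mix}.

\begin{definition}
A T-transform with weight $\omega\in[0,1]$ is a matrix $\omega I_n+(1-\omega)\Pi$, where $\Pi$ interchanges two coordinates. Let $A$ and $B$ be $2\times n$ matrices.
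\begin{enumerate}[\rm(i)]
\item $A$ chain majorizes $B$, written $A\gg B$, if $B=AT_1\cdots T_k$ for some T-transforms $T_1,\dots,T_k$. The chain is \emph{over $\F$} if its weights lie in $\F$.
\item The chain is \emph{ordered} if $AT_1\cdots T_i\in\K_n$ for $0\le i\le k$. We write $A\gg_{\K}B$ if an ordered chain exists.
\end{enumerate}
\end{definition}

We regard columns as points $(X,Y)$ of the plane. A T-transform is then a \emph{step} replacing two points $z,z'$ by $\omega z+(1-\omega)z'$ and $(1-\omega)z+\omega z'$. Transpositions are T-transforms, so the order of the columns is immaterial. Only \emph{effective} steps, those with $0<\omega<1$ and $z\ne z'$, change the multiset of points. Steps commute with affine maps of the plane. They preserve the sum of the points, and they cannot increase the sum of a convex function over the points.

The class $\exists\R$ consists of the decision problems that reduce in polynomial time to the real solvability of a Boolean combination of polynomial inequalities with integer coefficients. It contains NP.

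\begin{lemma}[\citealp{AAM}]\label{etr}
It is $\exists\R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution with all variables in $[1/2,2]$.
\end{lemma}

The second lemma is a standard averaging procedure.

\begin{lemma}\label{avg}
Any points $z_1,\dots,z_m$ can all be moved to their mean in $m(m-1)/2$ steps, with rational weights that do not depend on the points.
\end{lemma}

\begin{proof}
Suppose that the first $j-1$ points have been moved to their mean $z$. Pair the $j$th point with each of them in turn, moving that partner to $z+(z_j-z)/j$. After $i$ such steps the $j$th point is at $z+(j-i)(z_j-z)/j$. Hence all $j-1$ steps are possible, and afterwards the first $j$ points coincide.
\end{proof}

\section{Chain majorization on a hexagonal tiling}\label{s3}

This section has two parts. The first obtains one quadratic inequality from six columns. The second couples many small problems of this kind. We use the vectors
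\[
d_1=(1,0),\quad d_2=(0,1),\quad d_3=(-1,-1),\qquad g=(3/4,3/4),
\]
\[
\tau_1=(1,2),\quad \tau_2=(-2,-1),\quad \tau_3=(1,-1),
\]
with indices modulo $3$, and the polynomial
\[
\Gamma(x_1,x_2,x_3)=x_1-x_2+2(x_1x_2+x_2x_3+x_3x_1).
\]

\subsection{Chain majorization of six columns}

Theorem \ref{gate} supplies the only nonlinear condition that we need.

\begin{theorem}\label{gate}
Let $|x_k|\le1/100$ and $a_k=d_k+x_k\tau_k$ for $k=1,2,3$. The points $\pm a_1,\pm a_2,\pm a_3$ chain majorize $g,g,-g,-g,0,0$ if and only if $\Gamma(x_1,x_2,x_3)\ge0$. In that case seven steps with weights in $\Q(x_1,x_2,x_3)$ suffice.
\end{theorem}

\begin{proof}
Put $\ell(X,Y)=(1-2x_1-x_2)X+(1+x_1+2x_2)Y$. Then
\begin{align*}
\ell(a_1)=\ell(a_2)&=1+x_1-x_2+3x_1x_2,\\
\ell(-a_3)&=2-x_1+x_2+3x_3(x_1+x_2),\\
2\ell(g)&=\tfrac32(2-x_1+x_2).
\end{align*}
Hence $\ell(-a_3)>\ell(a_1)>0$, $\ell(g)>0$, and
\begin{equation}\label{gap}
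\ell(a_1)+\ell(-a_3)-2\ell(g)=\tfrac32\,\Gamma(x_1,x_2,x_3).
\end{equation}
A step cannot increase the sum of the two largest values of $\ell$. This proves necessity.

Suppose that $\Gamma\ge0$, and set
\[
\omega=\frac{1+x_2+2x_3}{2-x_1+x_2}\in(0,1),\qquad z=\omega a_1+(1-\omega)a_2,\qquad z'=a_1+a_2-z .
\]
The two coordinates of $z-a_3$ are equal, so $z-a_3=2\kappa g$ for some $\kappa$. Since $\ell(z)=\ell(a_1)$, \eqref{gap} gives $\kappa\ge1$. Two steps turn $\pm a_1,\pm a_2$ into $\pm z,\pm z'$. Three steps of weight $1/2$ average $z$ with $-a_3$, $-z$ with $a_3$, and $z'$ with $-z'$. Two last steps each turn a pair $\pm\kappa g$ into $\pm g$.
\end{proof}

\subsection{Chain majorization of networks}

Give the plane the inner product with $\langle z,z\rangle=X^2-XY+Y^2$. The $d_k$ are then unit vectors at mutual angles $2\pi/3$, and $\tau_k$ is orthogonal to $d_k$ and has length $\sqrt3$. For $v\in\Z^2$ put
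\[
\ell_v(z)=\langle z-v,v\rangle,\qquad \varphi=\max_{v\in\Z^2}\ell_v,\qquad H_v=\{z:\varphi(z)=\ell_v(z)\}.
\]
The function $\varphi$ is convex. The squared distance from $z$ to $2v$ is $\langle z,z\rangle-4\ell_v(z)$, so $H_v$ is the Voronoi cell of $2v$ in $2\Z^2$. It is a regular hexagon of inradius $1$.

An \emph{edge of type $k$} is a pair $e=\{v,v+\sigma d_k\}$ with $\sigma=\pm1$. Write $d_{v,e}=\sigma d_k$ and $\tau_{v,e}=\sigma\tau_k$. Both change sign at the other end of $e$. The cells of the two ends share the side $\{m_e+x\tau_k:|x|\le1/3\}$, where $m_e=2v+d_{v,e}$.

\begin{definition}
A \emph{network} is a nonempty finite set of edges, each labelled \emph{free} or \emph{pinned}, together with a set of vertices called \emph{gates}, each having six free edges. The other ends of its edges are \emph{ordinary} vertices. Fix a rational $\delta\in(0,1/100]$ and a number $b_e\in[-\delta,\delta]$ for each pinned edge.

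A \emph{state} assigns $x_e\in[-\delta,\delta]$ to every edge of the network, with $x_e=b_e$ on pinned edges, so that
\begin{equation}\label{bal}
\sum_{e\ni v}x_e\tau_{v,e}=0\quad\text{at every vertex }v.
\end{equation}
The network is \emph{proper} if, in every state, the two edges of type $k$ at a gate have the same value $x_k$, for $k=1,2,3$. A state of a proper network is \emph{admissible} if $\Gamma(x_1,x_2,x_3)\ge0$ at every gate.
\end{definition}

We attach two matrices to a network. The columns of $A$ are the two points $m_e\pm\delta\tau_k$ for each free edge $e$ of type $k$, and the centre $2v$ for each ordinary vertex $v$. The matrix $B$ has two copies of each of $2v+g$, $2v-g$ and $2v$ for each gate $v$. For each ordinary vertex $v$ with $r$ free edges, it has $r+1$ copies of
\begin{equation}\label{target}
2v+\frac1{r+1}\Bigl(\sum_{e\ni v\ \rm free}d_{v,e}-\sum_{e\ni v\ \rm pinned}b_e\tau_{v,e}\Bigr).
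\end{equation}
The two matrices have the same number $n$ of columns and the same sum of columns. The points of $B$ belonging to $v$ are interior to $H_v$, because $g$ has length $3/4$ and $r+6\sqrt3\,\delta<r+1$.

Theorem \ref{net} shows that every chain from $A$ to $B$ must follow the network, although it may act on any pair of columns.

\begin{theorem}\label{net}
Consider a proper network whose cells lie in $[-D,D]^2$, where $D$ is a positive integer.
\begin{enumerate}[\rm(i)]
\item There is a chain over $\F$ from $A$ to $B$ if and only if some admissible state has values in $\F$ on all free edges. In that case $5n$ steps suffice.
\item There is an absolute constant $c>0$ with the following property. If $\delta\le c/D$, a rational invertible affine map of the plane, independent of the $b_e$, takes $A$ and $B$ into $\M_n$, and the chain of at most $5n$ steps in {\rm(i)} can be chosen so that its image is ordered.
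\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: $\varphi$ has the same sum over $A$ and over $B$.} The two points of a free edge contribute $2\varphi(m_e)$ to the sum over $A$. Since $\varphi=\ell_v$ on $H_v$, the points of $B$ in $H_v$ contribute
\[
\sum_{e\ni v\ \rm free}\varphi(m_e)-\sum_{e\ni v\ \rm pinned}b_e\langle\tau_{v,e},v\rangle,
\]
plus $\varphi(2v)$ if $v$ is ordinary. The two terms of a pinned edge $\{v,v'\}$ add up to $-b_e\langle\tau_{v,e},v-v'\rangle=0$.

\emph{Step 2: a chain splits into chains inside the cells.} Consider a chain over $\F$ from $A$ to $B$, and keep only its effective steps. By Step 1, each step preserves the sum of $\varphi$. If it acts on $z,z'$ and produces $z''=\omega z+(1-\omega)z'$, then
\[
\varphi(z'')=\omega\varphi(z)+(1-\omega)\varphi(z').
\]
Choose $v$ with $z''\in H_v$. As $\ell_v$ is affine and $\ell_v\le\varphi$, this equality forces $z,z'\in H_v$.

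By induction, each point is always in the relative interior of its original side or in the interior of a cell, and there are two kinds of step. A \emph{slide} acts on the two points of one free edge while both are on their side, and leaves them there. Any other step acts on two points of one cell that do not share a side, and puts both in its interior. A point never leaves the interior of a cell. The slides of a point therefore precede all its other steps, and we may perform all slides first.

After the slides, the points of a free edge $e$ of type $k$ are $m_e\pm x\tau_k$, with $x\in\F$ and $|x|\le\delta$. Every point ends in the interior of a cell; assign it to that cell. The points assigned to $H_v$, taken just after the slides, chain majorize the points of $B$ in $H_v$. In particular, the two lists have the same length and the same sum.

\emph{Step 3: each free edge sends one point to each end.} Let $1+\nu_{v,e}$ be the number of points of $e$ assigned to $H_v$. The integer $\nu_{v,e}$ changes sign at the other end of $e$. Comparing lengths and sums gives
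\[
\sum_e\nu_{v,e}=0,\qquad \Bigl\|\sum_e\nu_{v,e}d_{v,e}\Bigr\|\le36\delta<1,
\]
since there are at most $12$ offsets from midpoints and $6$ pinned terms, each of norm at most $2\delta$. The last sum is an integer vector, so it vanishes.

Suppose that some $\nu_{v,e}\ne0$, and choose such a vertex $v$ with the largest value of $X+2Y$. Its edges with $\nu_{v,e}\ne0$ have $d_{v,e}\in\{-d_1,-d_2,d_3\}$. These three points are not collinear, which contradicts the two relations just obtained.

Hence $H_v$ receives from $e$ the single point $m_e+x_e\tau_{v,e}$, with the same $x_e\in\F$ at both ends. Put $x_e=b_e$ on pinned edges. Equality of the sums in $H_v$ is now \eqref{bal}, so $x$ is a state. It is admissible by properness and Theorem \ref{gate}.

\emph{Step 4: construction of a chain.} Given an admissible state, slide the points of each free edge to $m_e\pm x_e\tau_k$, using the weight $(1+x_e/\delta)/2$. Assign $m_e+x_e\tau_{v,e}$ to $H_v$. At a gate, apply Theorem \ref{gate}. At an ordinary vertex, apply Lemma \ref{avg} with the centre as first point; by \eqref{bal}, the mean is \eqref{target}. Each cell has at most seven points. We use at most $n/2$ slides, $3n$ steps inside cells and $n$ final transpositions, all over $\F$. This proves (i).

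\emph{Step 5: ordering the rows.} Give each point in Step 4 a \emph{reference position}, obtained by running the same procedure with all initial offsets and all $x_e$ equal to zero. Reference positions lie in $\frac1{420}\Z^2\cap[-D,D]^2$, because $j(j-1)$ divides $420$ for $2\le j\le7$. Each point is within $O(\delta)$ of its reference position, since $\omega-1/2$ and $\kappa-1$ are $O(\delta)$ in Theorem \ref{gate}.

Suppose that two points have the same reference position at some moment. On a side, their difference is a multiple of $\tau_k$. Inside the cell of a gate, it is a multiple of $a_2-a_1$ or of $g$. Inside an ordinary cell it is zero. Indeed, in the notation of Lemma \ref{avg}, the points lie at fixed fractions of the segment from $z$ to $z_j$. The reference positions of its ends are distinct, one being interior to the cell and the other on its boundary.

In all cases, then, the difference of two points is a real multiple of a vector $\zeta+\zeta'$ with
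\begin{equation}\label{ref}
\zeta\in\tfrac1{420}\Z^2\setminus\{0\},\qquad\|\zeta\|\le2D,\qquad\|\zeta'\|=O(\delta).
\end{equation}
By \eqref{target}, this also holds for the points of $B$ whether or not a state exists. Put
\[
M=420(4D+1),\qquad f_1=MX+Y,\qquad f_2=MX+2Y .
\]
The numbers $f_1(\zeta)$ and $f_2(\zeta)$ have modulus at least $1/420$. Both have the sign of the first nonzero coordinate of $\zeta$. If $\delta\le c/D$ with $c$ small enough, adding $\zeta'$ changes neither sign. Hence $f_1f_2\ge0$ on all the differences. With $E=(M+2)D+1$, the required map is
\begin{equation}\label{map}
z\longmapsto\left(\frac{E+f_1(z)}{\sum_{a}(E+f_1(a))},\ \frac{E-f_2(z)}{2E}\right),
\end{equation}
where $a$ runs over the columns of $A$.
\end{proof}

\begin{remark}
Confinement by equality in Jensen's inequality is familiar from martingale transport; see \citet{DT}. A doubly stochastic matrix could still divide a boundary point between two cells. In a chain, each point enters just one cell, and Step 2 rests on this fact. Equation \eqref{bal} is the zero-tension condition for the honeycombs of \citet{KT}, with signed tensions.
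\end{remark}

\section{Universality of chain majorization}\label{s4}

We first rewrite a polynomial system in terms of sums and $\Gamma$, and then draw the result as a network.

\begin{definition}
A \emph{quadratic system} is a finite list of inequalities $P_j(u_1,\dots,u_m)\ge0$, where the $P_j$ are nonzero, have integer coefficients and degree at most two, and include all $1\pm u_i$. Its \emph{size} $L$ is the sum of the absolute values of all coefficients.

A \emph{simple system} in $y_1,\dots,y_s$ has two kinds of condition. An \emph{equation} $\sum_{i\in I}y_i=b$, with $I\ne\emptyset$, has a type $k\in\{1,2,3\}$ and uses each of its variables in that type. A \emph{gate inequality} $\Gamma(y_{i_1},y_{i_2},y_{i_3})\ge0$ has three distinct variables and uses $y_{i_k}$ in type $k$. No variable is used twice in one type, or in two gate inequalities.
\end{definition}

\begin{lemma}\label{alg}
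From a quadratic system of size $L$ and an integer $0\le d\le m$, one can construct a simple system with $O(L)$ variables and the following properties. Its left sides are fixed. Its right sides are $0$, $\eps$ and $\eps u_1,\dots,\eps u_d$, and all of these occur. For rational $\eps\in(0,1/10]$, it is solvable in $\F$ if and only if $(u_1,\dots,u_d)$ extends to a solution of the quadratic system in $\F^m$. In that case it has a solution in $\F$ with all variables $O(L\eps)$.
\end{lemma}

\begin{proof}
At first we allow all linear equations with integer coefficients, and repeated use of variables. A rational linear form can be named by a new variable, so such forms may serve as arguments of $\Gamma$. We have
\begin{equation}\label{id}
\Gamma(t,0,0)=t,\qquad \Gamma\bigl(a+t,\,a-t,\,(b-a)/2\bigr)=2(t-t^2+ab).
\end{equation}
For $t=\frac6{25}(x+y)$, expansion gives
\begin{align*}
t-t^2+\tfrac6{625}(6x+y)(x+6y)&=\tfrac6{25}(x+y+xy),\\
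-t-t^2+\tfrac6{625}(3x-2y)(2x-3y)&=-\tfrac6{25}(x+y+xy).
\end{align*}
Two gate inequalities therefore express the equation $(1+x)(1+y)=1$. As in \citet{AAM}, inversion yields squaring: the equations
\[
(1+x)(1+x')=1,\quad(1-x)(1+x'')=1,\quad\Bigl(1+\frac{x'+x''}2\Bigr)(1-y)=1
\]
imply $y=x^2$. For $|x|\le1/5$ they have a solution in $\Q(x)$ with all entries $O(|x|)$.

Take variables $w_0,\dots,w_m$, and impose $w_0=\eps$ and $w_i=\eps u_i$ for $1\le i\le d$. The quadratic form $2w_0^2P_j(w_1/w_0,\dots,w_m/w_0)$ is an integer combination of squares $w_i^2$ and $(w_i+w_l)^2$. Introduce the squares that occur, and impose nonnegativity of each form by the first identity in \eqref{id}. The resulting system has the stated solvability and bound. It has $O(L)$ gate inequalities, and the coefficients of its equations have total absolute value $O(L)$.

To make it simple, replace each variable $w$ by a list $w^{(1)},w^{(2)},\dots$, with equations $w^{(i)}+w^{(i+1)}=0$ of type $1$ for odd $i$ and type $2$ for even $i$. This supplies as many copies of $w$ and $-w$ as are needed, all unused in type $3$. Write each earlier equation as an equation of type $3$ in fresh copies. As third argument of a gate inequality, use a fresh copy. As first or second argument, use a new variable $y$ with an equation $y+y'=0$ of type $3$, where $y'$ is a fresh copy of the negative of that argument. In all, $O(L)$ variables are used.
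\end{proof}

\begin{lemma}\label{draw}
For a simple system with $s$ variables and right sides in $[-\delta,\delta]$, one can construct in polynomial time a proper network with $O(s^3)$ edges and coordinates $O(s^2)$. It has one pinned edge for each equation, with the right side as pinned value, and otherwise does not depend on the right sides or on $\delta$. An admissible state with free values in $\F$ gives a solution in $\F$. A solution in $\F$ with all $|y_i|\le\delta/s$ gives an admissible state with values in $\F$.
\end{lemma}

\begin{proof}
The coordinates $(h_1,h_2,h_3)=(Y,-X,X-Y)$ identify $\Z^2$ with the integer triples of sum zero. The line of type $k$ and height $c$ is $\{h_k=c\}$. It has direction $d_k$, along which $h_{k+2}$ increases. Three lines of different types are concurrent exactly when their heights add up to zero.

For a finitely supported function $x$ on edges, define the jumps
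\[
J_k(v)=x_{\{v,v+d_k\}}-x_{\{v-d_k,v\}} .
\]
Up to a factor, the only linear relation among the $\tau_k$ is $\tau_1+\tau_2+\tau_3=0$. Thus \eqref{bal} says that $J_1(v)=J_2(v)=J_3(v)$. The jumps $J_k$ along a line of type $k$ add up to zero, and the jumps determine $x$.

\emph{Main lines.} Give the $j$th gate inequality the gate $(j,sj,-(s+1)j)$ and the three lines through it. Their heights are at most $2s^2$ in modulus. If $j+sj'=(s+1)j''$ with $1\le j,j',j''\le s$, then $j=j'=j''$. So these lines have no other triple points.

Give each equation a line of its type. If a variable is not used in type $k$, give it a line of type $k$ of its own. Within each type, place these two kinds of line at distinct integer heights in $[-200s^2-s,-200s^2-1]$. This creates no new triple point. Each variable now has exactly one \emph{main line} of each type.

\emph{Loops.} Let $c=(c_1,c_2,c_3)$ be the heights of the main lines of $y_i$, and put $K=-(c_1+c_2+c_3)$. At most one of these lines belongs to a gate, so $398s^2\le K\le603s^2$. For an integer $1\le t\le80s^2$, define six \emph{corners} by adding to $c$ the permutations of $(0,t,K-t)$. For each $k$, the lines of type $k$ and heights
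\begin{equation}\label{heights}
c_k,\qquad c_k+t,\qquad c_k+K-t
\end{equation}
contain two corners each. The nine segments joining these pairs form the \emph{loop} of $y_i$. Call its six new lines \emph{private}.

Choose $t$ for one variable after another, so that the private lines differ from all lines already chosen and create no triple points except the six corners. To see that this is possible, note that there are at most $3s$ lines of each type. Coincidences of lines exclude at most $18s$ values of $t$. At most $54s^2$ triples contain a new line, and each excludes at most one value, unless $t$ cancels from its sum of heights. Cancellation requires two new lines of heights $c_k+t$ and $c_l+K-t$. The sum then vanishes only if the third line is a main line of $y_i$, in which case the point is a corner. As $54s^2+18s<80s^2$, a suitable $t$ exists.

The network consists of the edges of all loops. On the line of an equation of type $k$, pin the edge whose ends have $h_{k+2}=100s^2$ and $100s^2+1$. Both ends have $h_{k+1}\ge100s^2$. All other edges are free. The main segment of type $k$ of a loop is the part of its line where $h_l\ge c_l+t$ for both $l\ne k$. Since $c_l+t\le82s^2$, the pinned edge lies on the loop of every variable of that equation. If the line belongs to a gate, then $c_l+t\le-120s^2$ for $l\ne k$, so the gate is interior to the segment. Thus each gate has six free edges.

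\emph{States.} Let $\xi_i$ take the values $1,-1,1$ on the segments of the $i$th loop at the three heights \eqref{heights}, respectively, and $0$ elsewhere. Its three jumps equal $1$ at the corners given by cyclic shifts of $(0,K-t,t)$. They equal $-1$ at the other corners and $0$ elsewhere. Hence $\xi_i$ satisfies \eqref{bal}.

Let $x$ be any state, extended by zero. Its common jump vanishes at a vertex that lacks a chosen line of some type. It is therefore supported on corners and gates. A private line contains exactly two of these, both corners of its loop, so their jumps are opposite. The private lines connect the six corners, since they interchange the entries $0,K-t$ or the entries $0,t$. Consequently there are numbers $y_i$ such that $x-\sum_iy_i\xi_i$ has jumps only at gates. No line contains two gates, so these jumps vanish too, and
\[
x=\sum_iy_i\xi_i .
\]
Each $y_i$ is the value of a free edge on a private line. The pinned edge of an equation has value $\sum_{i\in I}y_i$. Both edges of type $k$ at a gate have value $y_{i_k}$. So the network is proper, and an admissible state gives a solution. Conversely, a solution with $|y_i|\le\delta/s$ gives the admissible state $\sum_iy_i\xi_i$.
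\end{proof}

The signed corners of a loop form the classical switching component for three directions in discrete tomography. We can now prove the main result.

\begin{theorem}\label{main}
Let a quadratic system of size $L$ in $m$ variables and an integer $0\le d\le m$ be given. In time polynomial in $L$ one can construct $A\in\M_n$, with $n=O(L^3)$, and an injective affine map $B:[-1,1]^d\to\M_n$, such that the following are equivalent for every $u\in[-1,1]^d$ and every subfield $\F$ of $\R$.
\begin{enumerate}[\rm(i)]
\item The vector $u$ extends to a solution of the system in $\F^m$.
\item There is a chain over $\F$ from $A$ to $B(u)$.
\item There is an ordered chain over $\F$ from $A$ to $B(u)$ with at most $5n$ steps.
\end{enumerate}
The entries of $A$ and the coefficients of $B$ are rational, with numerators and denominators bounded by a polynomial in $L$.
\end{theorem}

\begin{proof}
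Lemmas \ref{alg} and \ref{draw} give a proper network with $O(L^3)$ edges and $D=O(L^2)$. Its edges and gates do not depend on $\delta$, $\eps$ or $u$. Take $\delta=1/(CD)$ and $\eps=\delta/(CLs)$, where $C$ is a sufficiently large absolute integer. Then Theorem \ref{net}(ii) applies, the pinned values lie in $[-\delta,\delta]$, and the solutions provided by Lemma \ref{alg} satisfy $|y_i|\le\delta/s$.

Let $A$ and $B(u)$ be the images under \eqref{map} of the matrices of the network. By \eqref{target}, $B$ is affine in $u$. It is injective, because every $\eps u_i$ is a pinned value and no two pinned edges share an end. The bounds on the entries follow from \eqref{target} and \eqref{map}.

If (i) holds, the two lemmas give an admissible state with values in $\F$, and Theorem \ref{net} gives (iii). Clearly (iii) implies (ii). If (ii) holds, Theorem \ref{net} gives an admissible state with free values in $\F$, and the two lemmas give (i).
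\end{proof}

Corollary \ref{hard} concerns the cost of checking the hypothesis of a comparison theorem.

\begin{corollary}\label{hard}
For rational $A,B\in\M_n$, with $n$ part of the input, deciding $A\gg B$ and deciding $A\gg_\K B$ are both $\exists\R$-hard, and hence NP-hard. This remains true if the entries are written in unary and it is known that $B=AP$ for a doubly stochastic $P$. If chains are limited to $5n$ steps, both problems are $\exists\R$-complete.
\end{corollary}

\begin{proof}
In Lemma \ref{etr}, substitute $x_i=2u_i$, write each equation as two inequalities, and add $4u_i-1\ge0$ and $1\pm u_i\ge0$. Theorem \ref{main} with $d=0$ and $\F=\R$ gives hardness, with or without the limit on steps, and with polynomially bounded numerators and denominators.

To ensure that $B=AP$, test this condition by linear programming. If it fails, the answer is negative, and we output the following fixed pair instead. Let $A\in\M_3$ be rational with noncollinear columns, and let $B\in\M_3$ consist of the midpoints of the three sides of this triangle. Then $B=AP$ with $P$ doubly stochastic. There is no chain, because after one effective step two of the midpoints lie outside the convex hull of the points.

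Finally, take the weights and intermediate matrices of a chain of $5n$ steps as unknowns. Each step is described by a disjunction over pairs of columns, and membership in $\K_n$ by quadratic inequalities. This is a formula of polynomial size.
\end{proof}

The next two corollaries give obstructions that do not depend on any conjecture about complexity classes.

\begin{corollary}\label{field}
For every real algebraic number $\gamma$ there are $n$ and rational $A,B\in\M_n$ such that a chain over $\F$ from $A$ to $B$ exists if and only if $\gamma\in\F$. The same pair has this property for ordered chains.
\end{corollary}

\begin{proof}
After multiplication by a nonzero rational number, $|\gamma|<1$. Impose $u_{j+1}=u_1u_j$ up to the degree of $\gamma$. The minimal polynomial of $\gamma$ becomes a linear equation in the $u_j$. Confine $u_1$ to a rational interval containing $\gamma$ and no other root. The only solution is $(\gamma,\gamma^2,\dots)$, and Theorem \ref{main} applies with $d=0$.
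\end{proof}

\begin{example}
With $\gamma=\sqrt2$ we obtain two MPHR mixtures with rational proportions and tilts whose matrices satisfy $A\gg_\K B$. Nevertheless, no product of rational T-transforms, of any length, takes $A$ to $B$.
\end{example}

\begin{corollary}\label{slice}
\begin{enumerate}[\rm(i)]
\item Let $S\subseteq[-1,1]^d$ be defined by finitely many non-strict polynomial inequalities with rational coefficients. There are $n$, $A\in\M_n$ and an injective affine map $B:[-1,1]^d\to\M_n$ such that
\[
S=\{u:A\gg B(u)\}=\{u:A\gg_\K B(u)\}.
\]
\item There is $c'>0$ such that, for infinitely many $n$, chain majorization on $\M_n$ is not a finite Boolean combination of polynomial inequalities of degree less than $2^{c'n^{1/3}}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), introduce a variable in $[-1,1]$ for each monomial up to the largest degree, tie these variables together by quadratic equations, and apply Theorem \ref{main}.

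For (ii), take $S=\{u\in[-1,1]^2:u_2=u_1^{2^r}\}$. Repeated squaring gives a system of size $O(r)$, for which the construction has $r\le n=O(r^3)$. Restrict the polynomials of a description to the pairs $(A,B(u))$. Membership in $S$ is not locally constant at any point of $S$, so at each such point one of the nonzero restrictions vanishes. One of them then vanishes at infinitely many points of the curve. It is divisible by $u_2-u_1^{2^r}$ and has degree at least $2^r$.
\end{proof}

\begin{remark}
The matrices $AP$, with $P$ doubly stochastic, form a convex polytope, and so does every slice of that set. Part (i) shows how far chain majorization is from this picture. Replacing $\alpha$ by $1-\alpha$ transfers all results of this section to similarly ordered rows, the class $\mathcal L_n$ of \citet{GY}. Adding constant rows transfers the results on $\gg$ to any larger fixed number of rows.
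\end{remark}

\section{Ordered chains and the usual stochastic order of finite mixtures}\label{s5}

The requirement that intermediate matrices lie in $\K_n$ looks mild. Theorem \ref{six} shows that for six components it can already impose an arithmetic condition. For $0<\eta\le1/2$, let $A_\eta,B_\eta\in\M_6$ be the images of
\[
\begin{pmatrix}0&0&0&6&6&6+\eta\\0&\eta&2&6&6+\eta&8+\eta\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}1&1&1&5&5&5+\eta\\1&1+\eta&3&5&5+\eta&7+\eta\end{pmatrix}
\]
under the map $(X,Y)\mapsto\bigl((1+X)/(24+\eta),\,(9-Y)/10\bigr)$.

\begin{theorem}\label{six}
We always have $A_\eta\gg B_\eta$. However, $A_\eta\gg_\K B_\eta$ if and only if $1/\eta$ is an integer, and an ordered chain has at least $1/\eta$ steps. In particular, $\gg_\K$ on $\M_6$ is not a finite Boolean combination of polynomial inequalities.
\end{theorem}

\begin{proof}
Work in the coordinates $(X,Y)$, in which an ordered chain keeps the rows similarly ordered. In both matrices, $Y-X$ takes each of the values $0,\eta,2$ twice. The sum of $(Y-X)^2$ is therefore preserved, and an effective step can only act on two points with the same value. At each stage the points are
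\begin{gather*}
(t_1,t_1),\quad(t_2,t_2+\eta),\quad(t_3,t_3+2),\\
(6-t_1,6-t_1),\quad(6-t_2,6+\eta-t_2),\quad(6+\eta-t_3,8+\eta-t_3).
\end{gather*}
Each $t_i$ increases from $0$ to $1$, and a step changes only one of them. Without the ordering requirement, three steps suffice.

Each of the first three points is below each of the last three in both coordinates. Comparing points within the two triples, we find that the rows are similarly ordered exactly when
\[
t_i\le t_3\le t_i+\eta\quad(i=1,2),\qquad t_1-t_2\notin(0,\eta),\qquad t_2-t_1\notin(0,\eta).
\]
These conditions force $t_1-t_2\in\{-\eta,0,\eta\}$. By induction, $t_1$ and $t_2$ remain integer multiples of $\eta$, so $1/\eta$ is an integer. Also, a step raises $t_3$ by at most $\eta$. Conversely, if $1/\eta$ is an integer, raise $t_3$, $t_1$ and $t_2$ by $\eta$ in this order, and repeat.

The entries of $A_\eta$ and $B_\eta$ are rational functions of $\eta$. A finite polynomial description of $\gg_\K$ would thus make $\{1/2,1/3,\dots\}$ a finite union of points and intervals, which it is not.
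\end{proof}

These difficulties concern the hypothesis of a comparison theorem, and its conclusion may have a much simpler sufficient condition. The following observation is of the kind obtained by \citet{NT} through vector majorization. We include it for contrast and do not claim it as new.

\begin{proposition}\label{st}
Let $(p,\alpha)\in\K_n$ with $\sum_ip_i=1$. If $p$ majorizes $q$ and $\alpha$ majorizes $\beta$, then $\bar F_{V_n(p,\alpha)}\le\bar F_{V_n(q,\beta)}$, that is, $V_n(p,\alpha)\le_{\rm st}V_n(q,\beta)$.
\end{proposition}

\begin{proof}
Arrange $\alpha$ increasingly and $p$ decreasingly, and let $\beta_{(1)}\le\dots\le\beta_{(n)}$. For fixed $x$, the fraction in \eqref{mix} is an increasing concave function $\psi$ of the tilt. Since $q$ is a convex combination of permutations of $p$, the rearrangement inequality gives $\sum_iq_i\psi(\beta_i)\ge\sum_ip_i\psi(\beta_{(i)})$. By concavity,
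\[
\sum_ip_i\bigl(\psi(\beta_{(i)})-\psi(\alpha_i)\bigr)\ge\sum_ip_i\psi'(\beta_{(i)})(\beta_{(i)}-\alpha_i).
\]
The numbers $p_i\psi'(\beta_{(i)})$ are nonnegative and decreasing, and the partial sums of $\beta_{(i)}-\alpha_i$ are nonnegative. Summation by parts shows that the right side is nonnegative.
\end{proof}

\section{Concluding remarks}\label{s6}

Chain majorization changes its nature between one row and two. On the parameter matrices of MPHR mixtures it is $\exists\R$-hard to decide, it can require any prescribed real algebraic number, and it has every bounded set given by finitely many non-strict rational polynomial inequalities as a slice, up to scaling. For mixtures with many components, this is a reason to state comparison results under conditions that can be checked directly, as in Proposition \ref{st}.

We have proved completeness only for chains of limited length. We do not know whether the length of a shortest chain between two-row matrices is bounded in terms of $n$, or whether $\gg$ is decidable. A polynomial bound would make the unrestricted problem $\exists\R$-complete. For ordered chains Theorem \ref{six} excludes any such bound, and we leave decidability open there as well. Our results concern exact comparison. They do not address approximate chain majorization, or the recognition of products of T-transforms among doubly stochastic matrices.

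\end{document}
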